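# Sparse Parameter Recovery from Aggregated Data: A Short Proof

Claude

*Autonomous unpublished manuscript*

## 1. General Remarks

Bhowmik, Ghosh and Koyejo showed that a sparse linear model can be recovered exactly from group averages of its covariates and targets [Bhowmik et al. 2016, Theorem 3.1]. Their proof quotes a recovery theorem from compressed sensing, and most of the work lies in that theorem. We give a complete proof from the Cauchy–Schwarz inequality and a Chernoff bound. It needs a weaker hypothesis, gives a smaller failure probability, and also covers their results on noise and histograms.

There are $k$ groups. Group $j$ contributes $n$ independent covariate vectors $\mathbf x_j^{(1)},\dots,\mathbf x_j^{(n)}\in\mathbb R^d$ with mean $\boldsymbol\mu_j$. Every coordinate is sub-Gaussian with parameter $\sigma^2>0$:

$$\mathbb E\, e^{t(x^{(m)}_{j,i}-\mu_{j,i})}\le e^{t^2\sigma^2/2}\qquad\text{for all }t\in\mathbb R .$$

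No independence between coordinates or between groups is needed. Let $\mathbf M$ and $\widehat{\mathbf M}$ be the $k\times d$ matrices whose rows are the true and the empirical group means. The problem is

$$\begin{aligned}
&\text{Estimate:}&&\boldsymbol\beta_0,\ \text{which has at most } s \text{ nonzero entries},\ 1\le s\le d\\
&\text{Given:}&&\widehat{\mathbf M}=\mathbf M+\mathbf E\quad\text{and}\quad\hat{\boldsymbol\upsilon}=\widehat{\mathbf M}\boldsymbol\beta_0+\boldsymbol\epsilon .
\end{aligned}$$

Here $\hat{\boldsymbol\upsilon}$ lists the group averages of the targets. If each target is $y=\mathbf x^\top\boldsymbol\beta_0$, then $\boldsymbol\epsilon=0$ by linearity. The estimator is a solution of

$$\min_{\boldsymbol\beta}\|\boldsymbol\beta\|_1\quad\text{subject to}\quad\|\widehat{\mathbf M}\boldsymbol\beta-\hat{\boldsymbol\upsilon}\|_2\le\xi .\tag{1}$$

Let $\delta=\delta_{2s}$ be the restricted isometry constant of $\mathbf M$, whose definition is recalled in Section 2. In all three theorems we assume $\delta<1/\sqrt2$ and write

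$$\gamma=\frac{1-\sqrt2\,\delta}{\sqrt{1+\delta}},\qquad C=\frac{\gamma^2}{32ks\sigma^2}=\frac{(1/\sqrt2-\delta)^2}{16ks\sigma^2(1+\delta)} .$$

**Theorem 1.1 (Exact recovery).** *Let $\boldsymbol\epsilon=0$ and $\xi=0$. With probability at least $1-2kd\,e^{-Cn}$, simultaneously for all $s$-sparse $\boldsymbol\beta_0$, the unique solution of (1) is $\boldsymbol\beta_0$.*

**Theorem 1.2 (Noisy targets).** *Suppose the targets carry additive noise terms that are centred, sub-Gaussian with parameter $\rho^2$, and independent within each group. Let $\xi>0$. With probability at least $1-2kd\,e^{-Cn}-2k\,e^{-n\xi^2/(2k\rho^2)}$, every solution of (1) is within $\ell_2$ distance $4\sqrt2\,\xi/\gamma$ of $\boldsymbol\beta_0$.*

**Theorem 1.3 (Histograms).** *Suppose each noise-free target is replaced, before averaging, by the midpoint of its histogram bin, and the bins have width at most $\Delta$. Let $\xi=\sqrt k\,\Delta/2$. With probability at least $1-2kd\,e^{-Cn}$, every solution of (1) is within $\ell_2$ distance $2\sqrt{2k}\,\Delta/\gamma$ of $\boldsymbol\beta_0$.*

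These statements contain Theorems 3.1–3.3 of [Bhowmik et al. 2016]. The first of those assumes $\delta<\Theta_0=3/(4+\sqrt6)\approx0.465$, and its proof bounds the failure probability by $2kd\,e^{-C_0n}$, where

$$C_0=\frac{(\Theta_0-\delta)^2}{18kd\sigma^2(1+\delta)} .$$

Since $1/\sqrt2>\frac32\Theta_0$, we have $C\ge2(d/s)C_0$. That paper abbreviates its bound to $e^{-C_0n}$. Whenever the unabbreviated bound is at most $1$, Theorem 1.1 gives the abbreviated one as well, because

$$2kd\,e^{-Cn}\le\big(2kd\,e^{-C_0n}\big)e^{-C_0n}\le e^{-C_0n}.$$

Section 3 shows that the prefactor cannot be dropped for every $n$. The other two theorems assume $\delta<\sqrt2-1$, and the same comparison of exponents applies. In that range our error constant $4\sqrt2/\gamma$ is below $17$.

The original proof bounds the singular values of $\mathbf E$, deduces an isometry bound for $\widehat{\mathbf M}$, and then appeals to a deterministic recovery theorem. The closest earlier arguments for this last step are of four kinds:

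1. The textbook argument sorts the error vector and cuts it into blocks of length $s$. It is short, but requires $\delta<1/3$ [Foucart & Rauhut 2013; Bandeira et al. 2026]. The version in [Candès 2008] reaches $\sqrt2-1$, which is still below $\Theta_0$.
2. Finer block estimates reach $\Theta_0$ [Foucart 2010], which is the result quoted in the original proof, and $4/\sqrt{41}$ [Andersson & Strömberg 2014].
3. The simplest earlier argument we know that covers $\Theta_0$ is that of [Xu & Xu 2013], which builds on work of Cai and Zhang and applies for $\delta<1/2$. It first writes the tail of the error as a convex combination of sparse vectors, by an inductive construction.
4. Such a decomposition, together with a quadratic identity with tuned parameters, reaches $1/\sqrt2$ [Cai & Zhang 2014]. No larger constant works for all $s$ [Davies & Gribonval 2009].

Our proof uses neither a sequence of blocks nor a convex decomposition. Let $u$ keep the $s$ largest entries of the error $h$. The tail of $h$ only has to be paired with one vector, $w=(\mathbf M^\top\mathbf M-I)u$. So we select the $s$ largest entries *of $w$* on that tail, and apply the isometry hypothesis on a single set of at most $2s$ coordinates. The resulting lower bound for $\|\mathbf Mh\|_2$ passes to $\widehat{\mathbf M}$ by the triangle inequality. The isometry constants of $\widehat{\mathbf M}$ are never needed.

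The contribution is this shortcut, and its ingredients are known. The threshold $1/\sqrt2$ and the constant $\gamma$ are those of [Cai & Zhang 2014]. Lemma 2.1 is the usual cone constraint [Candès et al. 2006], and pairing $\mathbf Mh$ with $\mathbf Mu$ is common to arguments 1 and 3. Inequality (4) is the greedy bound for the fractional knapsack problem, and is the dual form of the decomposition in arguments 3 and 4. Inequality (5) is familiar from the analysis of hard thresholding [Foucart & Rauhut 2013, Chapter 6]. Handling an entrywise perturbation through $\|h\|_1$ follows [van de Geer & Bühlmann 2009; Rosenbaum & Tsybakov 2010]. Sharp isometry thresholds were recently obtained for the matrix LASSO as well [Zhang 2026]; we have not compared our argument with the proof given there.

## 2. Proofs of the Recovery Guarantees

The constant $\delta=\delta_{2s}$ is the least nonnegative number for which

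$$(1-\delta)\|c\|_2^2\le\|\mathbf Mc\|_2^2\le(1+\delta)\|c\|_2^2\tag{2}$$

holds whenever $c$ has at most $2s$ nonzero entries.[^1] Equivalently, every principal submatrix of the symmetric matrix $\mathbf M^\top\mathbf M-I$ of order at most $2s$ has operator norm at most $\delta$. For a vector $v$ and an index set $S$, we write $v_S$ for $v$ with its entries outside $S$ set to zero.

[^1]: This is the convention of [Candès 2008; Foucart 2010]. The supplement to [Bhowmik et al. 2016] writes a strict inequality for the support size. On that reading, its hypothesis on $\delta_{2s_0}$ implies ours for every $s<s_0$.

Call $h\in\mathbb R^d$ *admissible* if $\|\boldsymbol\beta_0+h\|_1\le\|\boldsymbol\beta_0\|_1$ for some $s$-sparse $\boldsymbol\beta_0$. Given such an $h$, let $S$ index its $s$ largest entries in absolute value, with ties broken arbitrarily, and put

$$u=h_S,\qquad\alpha=\|u\|_2/\sqrt s .$$

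**Lemma 2.1.** *Every admissible $h$ satisfies*

$$\|h_{S^c}\|_\infty\le\alpha\qquad\text{and}\qquad\|h_{S^c}\|_1\le\|u\|_1\le s\alpha .\tag{3}$$

*Proof.* For $i\notin S$ we have $s h_i^2\le\|u\|_2^2$, which is the first claim. If $S_0$ is the support of $\boldsymbol\beta_0$, then

$$\|\boldsymbol\beta_0\|_1\ge\|\boldsymbol\beta_0+h\|_1\ge\|\boldsymbol\beta_0\|_1-\|h_{S_0}\|_1+\|h_{S_0^c}\|_1 .$$

By the choice of $S$, it follows that $\|h_{S^c}\|_1\le\|h_{S_0^c}\|_1\le\|h_{S_0}\|_1\le\|u\|_1$. Finally, $\|u\|_1\le\sqrt s\,\|u\|_2=s\alpha$. □

The next lemma takes the place of the quoted recovery theorems.

**Lemma 2.2.** *Every admissible $h$ satisfies $\|\mathbf Mh\|_2\ge\gamma\|u\|_2$.*

*Proof.* Put $w=(\mathbf M^\top\mathbf M-I)u$. Let $T$ index the $s$ largest values of $|w_i|$ outside $S$, and let $t$ be the smallest of these values. (If $|S^c|<s$, take $T=S^c$ and $t=0$.) Then $|w_i|\ge t$ on $T$ and $|w_i|\le t$ outside $S\cup T$, so (3) gives

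$$\begin{aligned}
\sum_{i\notin S}|w_ih_i|&\le t\sum_{i\notin S}|h_i|+\sum_{i\in T}(|w_i|-t)|h_i|\\
&\le ts\alpha+\alpha\sum_{i\in T}(|w_i|-t)=\alpha\|w_T\|_1\le\|u\|_2\|w_T\|_2 .
\end{aligned}\tag{4}$$

The set $S\cup T$ has at most $2s$ elements and contains the support of $u$. The operator norm form of (2) therefore gives

$$\|w_{S\cup T}\|_2\le\delta\|u\|_2 .\tag{5}$$

Using Cauchy–Schwarz on $S$ and (4) outside $S$, we obtain

$$|\langle w,h\rangle|\le\|u\|_2\big(\|w_S\|_2+\|w_T\|_2\big)\le\sqrt2\,\|u\|_2\|w_{S\cup T}\|_2\le\sqrt2\,\delta\|u\|_2^2 .$$

Since $\langle u,h\rangle=\|u\|_2^2$, this yields

$$(1-\sqrt2\,\delta)\|u\|_2^2\le\langle u+w,h\rangle=\langle\mathbf Mu,\mathbf Mh\rangle\le\sqrt{1+\delta}\,\|u\|_2\|\mathbf Mh\|_2 .$$

Divide by $\sqrt{1+\delta}\,\|u\|_2$; the case $u=0$ is trivial. □

With high probability, sampling costs at most half of this lower bound.

**Lemma 2.3.** *With probability at least $1-2kd\,e^{-Cn}$, every admissible $h$ satisfies $\|\widehat{\mathbf M}h\|_2\ge\frac\gamma2\|u\|_2$.*

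*Proof.* Put $\eta=\gamma/(4\sqrt{ks})$. Each entry $E_{ji}$ is an average of $n$ independent centred sub-Gaussian variables, so $\mathbb E\,e^{\pm\lambda E_{ji}}\le e^{\lambda^2\sigma^2/(2n)}$. Markov's inequality with $\lambda=n\eta/\sigma^2$ gives

$$P(|E_{ji}|>\eta)\le2e^{-n\eta^2/(2\sigma^2)}=2e^{-Cn}.\tag{6}$$

Hence all $kd$ entries lie in $[-\eta,\eta]$ with the stated probability. On that event, (3) gives

$$\|\mathbf Eh\|_2\le\sqrt k\,\eta\|h\|_1\le2\sqrt{ks}\,\eta\|u\|_2=\tfrac\gamma2\|u\|_2 .$$

Now apply Lemma 2.2 and the triangle inequality. □

All three theorems are proved on the event of Lemma 2.3.

### 2.1. Proof of Theorem 1.1

*Proof.* The vector $\boldsymbol\beta_0$ is feasible for (1). Suppose $\boldsymbol\beta_0+h$ is feasible and has no larger $\ell_1$ norm. Then $h$ is admissible and $\widehat{\mathbf M}h=0$, so $u=0$ by Lemma 2.3. As $u$ holds the largest entries of $h$, we get $h=0$. □

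### 2.2. Proof of Theorem 1.2

*Proof.* Suppose that $\|\boldsymbol\epsilon\|_2\le\xi$. Then $\boldsymbol\beta_0$ is feasible, so (1) has a solution. For any solution $\boldsymbol\beta_0+h$, the vector $h$ is admissible and $\|\widehat{\mathbf M}h\|_2\le2\xi$. By (3), $\|h_{S^c}\|_2^2\le s\alpha^2=\|u\|_2^2$. Lemma 2.3 then gives

$$\|h\|_2\le\sqrt2\,\|u\|_2\le4\sqrt2\,\xi/\gamma .\tag{7}$$

Each $\epsilon_j$ is an average of $n$ independent noise terms. The calculation in (6), with $\rho$ and $\xi/\sqrt k$ in place of $\sigma$ and $\eta$, shows that

$$P(\|\boldsymbol\epsilon\|_2>\xi)\le\sum_{j=1}^kP\big(|\epsilon_j|>\xi/\sqrt k\big)\le2k\,e^{-n\xi^2/(2k\rho^2)} .$$

Adding the two failure probabilities finishes the proof. □

### 2.3. Proof of Theorem 1.3

*Proof.* Rounding moves each target, and hence each group average, by at most $\Delta/2$. Thus $\|\boldsymbol\epsilon\|_2\le\sqrt k\,\Delta/2=\xi$ always holds, and (7) applies. □

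## 3. Small Sample Sizes

This section is not used in the proofs above. It explains why the probability in Theorem 1.1 is written with a prefactor. Let $e_1,\dots,e_d$ be the standard basis of $\mathbb R^d$.

**Proposition 3.1.** *For every $d\ge2$ there is a model with $k=d-1$ independent groups, bounded covariates, and $\delta_{2s}\le2s/d$ for all $s$, with the following property. When $n=1$, $\boldsymbol\epsilon=0$ and $\xi=0$, the parameter $\boldsymbol\beta_0=e_1$ is never a solution of (1).*

For fixed $s$ and large $d$, this model meets every isometry hypothesis considered here. So no success bound $1-e^{-cn}$ with $c>0$ holds for it at all $n\ge1$. A guarantee of that form has to be read with a prefactor or with a lower bound on $n$, and Section 1 supplies both versions.

*Proof.* Let the rows $\boldsymbol\mu_j$ of $\mathbf M$ be an orthonormal basis of $\{c:\sum_ic_i=0\}$. Then $\mathbf M$ has operator norm $1$, and

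$$\|\mathbf Mc\|_2^2=\|c\|_2^2-\frac1d\Big(\sum_ic_i\Big)^2,$$

so $\delta_{2s}\le2s/d$ by Cauchy–Schwarz. Let $\mathbf x_j=\boldsymbol\mu_j+Lr_je_{j+1}$, where $L=2+\sqrt k$ and the $r_j$ are independent uniform signs. These covariates are sub-Gaussian with parameter $L^2$.

Write $\mathbf M=[\,a\ \ B\,]$, where $a$ is the first column, and let $D=\operatorname{diag}(r_1,\dots,r_k)$. For $n=1$ we have $\widehat{\mathbf M}=[\,a\ \ B+LD\,]$. The square matrix $B+LD$ has smallest singular value at least $L-1$. Hence $z=(B+LD)^{-1}a$ satisfies

$$\|z\|_1\le\sqrt k\,\|z\|_2\le\frac{\sqrt k}{L-1}<1 .$$

The vector $(0,z)$ has the same image under $\widehat{\mathbf M}$ as $e_1$, and a smaller $\ell_1$ norm. □
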